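# One Ellipsoid Suffices for Robust Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust submodular minimization asks for a feasible set that minimizes the largest of $l$ monotone submodular costs on $N$ elements. Iyer obtained guarantees for this problem by computing an approximate John ellipsoid for each cost and then calling a min-max solver suited to the constraint. We give a short proof of a stronger result. An averaging loop and the Cauchy–Schwarz inequality produce one modular function whose square root is within a factor $\sqrt{2N}$ of the whole robust objective. Minimizing it gives a $\sqrt{2N}$-approximation, for every $l$, under any constraint that admits exact linear minimization. A second linear minimization gives the curvature-dependent bound.

## 1 Introduction

Submodular functions are a standard model for costs that are shared among items. Let $V$ be a set of $N\ge2$ elements. For $f:2^V\to\mathbb R$ and $j\notin S$, write $f(j\mid S)=f(S\cup j)-f(S)$. The function is *submodular* if these gains never increase as $S$ grows, and *monotone* if they are nonnegative.

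We are given value oracles for monotone submodular functions $f_1,\dots,f_l$ with $f_i(\emptyset)=0$, and a nonempty family $\mathcal C$ of feasible sets. The problem, introduced by Iyer [1], is

$$\text{Robust-SubMin:}\qquad \min_{X\in\mathcal C}F(X),\qquad F(X)=\max_{1\le i\le l}f_i(X).$$

We denote an optimal set by $X^*$. Graphs have $n$ vertices and $m$ edges.

As in [1], we assume a polynomial-time $\gamma$-approximation for minimizing a nonnegative modular function $w(X)=\sum_{j\in X}w_j$ over $\mathcal C$. One can take $\gamma=1$ for cardinality lower bounds, matroid bases, spanning trees, perfect matchings, $s$-$t$ paths, $s$-$t$ cuts and edge covers. One can take $\gamma=2$ for vertex covers and for knapsack covering constraints.

### 1.1 Motivating Applications

The applications in [1] are cooperative cuts for image segmentation and cooperative matchings for image correspondence. In both, a clustering of the edges defines a submodular cost that discounts edges of the same cluster. Hedging against $l$ clusterings gives Robust-SubMin, so it is useful to have guarantees that do not deteriorate with $l$.

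### 1.2 Related Work

**Robust Submodular Minimization:** We take the main theorem of [1] to be its Ellipsoidal Approximation (EA) theorem, in Section 3.5. That paper singles it out as giving its best factors for several constraints; see also the extended version [2]. Its proof combines four outside ingredients:

- the ellipsoid construction of Goemans, Harvey, Iwata and Mirrokni [3];
- curvature normalization [4];
- a multi-objective approximation scheme [5];
- LP-rounding algorithms for the individual constraints [6, 7].

**Approximating Set Functions Everywhere:** For one function $f$, the algorithm of [3] finds $w$ with $\sqrt{w(X)}\le f(X)\le O(\sqrt N\log N)\sqrt{w(X)}$. It repeatedly maximizes a convex quadratic over a polymatroid, and solving that subproblem approximately costs the logarithm.

Closest to our key lemma is a result of Balcan et al. [8, Claim 1]; see also [9]. They use John's theorem to show that weights with factor $\sqrt N$ *exist* for every maximum of nonnegative modular functions, a class that includes $F$. Cohavi and Dobzinski [10] gave an elementary $O(\sqrt N\log N)$-approximation of a submodular function. It is not the square root of a modular function, so it does not directly reduce constrained minimization to a linear problem.

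**Proportional Fairness:** Maximizing the product of the coordinates over a convex set is a classical idea. It underlies Lozanovskii's factorization [11] and proportional fairness [12], and on a polymatroid it selects Fujishige's lexicographically optimal base [13]. We use Frank–Wolfe steps [14] for this objective and count them by a volume argument like that of [3].

### 1.3 Our Contributions

Table 1 lists every guarantee in the EA theorem next to the bound proved here.

| Setting | EA theorem of [1] | Theorem 5 |
|---|---|---|
| All constraints above | $O(\sqrt l\sqrt N\log N)$ | $\sqrt{2\gamma N}$ |
| Spanning trees | $O(\min(\sqrt{\log n},\sqrt l)\sqrt m\log m)$ | $\sqrt{2m}$ |
| $s$-$t$ paths | $O(\min(n^{1/4},\sqrt l)\sqrt m\log m)$ | $\sqrt{2m}$ |
| Cardinality, partition matroids | $O(\sqrt{\log l/\log\log l}\,\sqrt N\log N)$ | $\sqrt{2N}$ |
| Constant $l$: knapsack, trees, matchings, paths | $O(K(\sqrt{N\log N},\kappa))$ | $4K(\sqrt N,\kappa)$ |

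*Table 1: Approximation factors. The quantities $K$ and $\kappa$ are defined in Section 2.*

We keep the EA method of minimizing the square root of a modular function, but we change the ellipsoid. It approximates $F$ itself, so no min-max problem remains. Its weights are $w_j=x_jF(j)$, where $x$ passes a *linear* test that the greedy algorithm decides exactly. We are not aware of an earlier use of this construction.

The proof consists of Lemmas 1–3, the one-line Lemma 4(a), and Theorem 5. It uses none of the four ingredients above. Lemma 4(b) serves only to make the constant in the last row independent of the constant $l$. Section 3.3 is a separate supplement on the majorization-minimization guarantee of [1].

## 2 Main Ideas and Techniques

**Curvature:** The worst-case curvature $\kappa$ is the least number in $[0,1]$ such that $f_i(j\mid V\setminus j)\ge(1-\kappa)f_i(j)$ for all $i$ and $j$. For $a\ge1$, let $K(a,\kappa)=a/(1+(1-\kappa)(a-1))$. Equivalently,

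$$\frac1{K(a,\kappa)}=\frac\kappa a+1-\kappa. \tag{1}$$

In particular, $K$ is nondecreasing in $a$.

**The Submodular Polyhedron:** For $f\in\{f_1,\dots,f_l\}$, let
$$\mathcal P_f=\{y\ge0:\ y(X)\le f(X)\text{ for all }X\subseteq V\}.$$
An ordering $j_1,\dots,j_N$ of $V$ has prefixes $S_k=\{j_1,\dots,j_k\}$. Its *greedy vector* $h$ is given by $h_{j_k}=f(j_k\mid S_{k-1})$.

**Lemma 1** (Edmonds [15]). *The greedy vector lies in $\mathcal P_f$, and $h(S_k)=f(S_k)$ for all $k$. If $c_1\ge\dots\ge c_N\ge0$, then $h$ maximizes $\sum_kc_ky_{j_k}$ over $y\in\mathcal P_f$.*

**Proof:** Monotonicity gives $h\ge0$, and telescoping gives $h(S_k)=f(S_k)$. Summing $h_{j_k}\le f(j_k\mid X\cap S_{k-1})$ over $j_k\in X$ gives $h(X)\le f(X)$. With $c_{N+1}=0$, we have $\sum_kc_ky_{j_k}=\sum_k(c_k-c_{k+1})\,y(S_k)$, and $h$ maximizes every term on the right. $\square$

**Modular Upper Bounds:** Let $M(X)=\max_i\sum_{j\in X}f_i(j)$. The following bound is from [4], and we include its proof.

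**Lemma 2.** *For nonempty $X$, we have $F(X)\le M(X)\le K(|X|,\kappa)F(X)$. In particular, $(1-\kappa)M(X)\le F(X)$ for all $X$.*

**Proof:** The first inequality is subadditivity. For the second, add the elements of $X$ one at a time, beginning with $j$. This gives
$$f_i(X)\ge\kappa f_i(j)+(1-\kappa)\sum_{j'\in X}f_i(j').$$
Average over $j\in X$, maximize over $i$, and use (1). $\square$

**Ellipsoidal Approximation:** The next lemma is the main step.

**Lemma 3.** *In polynomial time, with $O(lN^2\log N)$ oracle calls, one can find $w\ge0$ such that*
$$w(X)\le F(X)^2\le2N\,w(X)\qquad\text{for all }X\subseteq V.$$

**Proof:** An element with $F(j)=0$ affects no $f_i$, so we give it weight $0$ and ignore it. Assume from now on that every $F(j)$ is positive. The set
$$\mathcal P=\{x\ge0:\ x(X)\le F(X)\text{ for all }X\subseteq V\}$$
is convex and contains every $\mathcal P_{f_i}$. By monotonicity, it also contains the point with coordinates $x_j=F(j)/N$. Start at this point and run the following loop.

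> While some $y\in\bigcup_i\mathcal P_{f_i}$ has $\sum_jy_j/x_j>2N$, replace $x$ by $\dfrac{Nx+y}{N+1}$.

The point $x$ stays positive and stays in $\mathcal P$. By Lemma 1, it suffices to order $V$ by increasing $x_j$ and try the $l$ greedy vectors as $y$. This takes $lN$ oracle calls.

Each update multiplies $\prod_jx_j$ by
$$\Big(1+\frac1N\Big)^{-N}\prod_j\Big(1+\frac{y_j}{Nx_j}\Big)\ \ge\ \frac1e\Big(1+\frac1N\sum_j\frac{y_j}{x_j}\Big)\ >\ \frac3e\ >\ 1.$$
Since $x_j\le F(j)$, the product never exceeds $N^N$ times its initial value. Hence there are $O(N\log N)$ updates. Each is an average with fixed coefficients, so bit lengths remain polynomial.

For the final $x$, put $w_j=x_jF(j)$. Since $F(j)\le F(X)$ for $j\in X$,
$$w(X)\le F(X)\,x(X)\le F(X)^2.$$

For the other inequality, choose $i$ with $f_i(X)=F(X)$. Let $y$ be the greedy vector of $f_i$ for an ordering that lists $X$ first. Then $y(X)=F(X)$ and $0\le y_j\le F(j)$. Cauchy–Schwarz and the stopping condition give
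$$F(X)^2=\Big(\sum_{j\in X}y_j\Big)^2\le\Big(\sum_{j\in X}\frac{y_j}{x_j}\Big)\Big(\sum_{j\in X}x_jy_j\Big)\le2N\,w(X).\qquad\square$$

## 3 Algorithms and Their Guarantees

### 3.1 Algorithms with Modular Functions

Write $c_i(X)=\sum_{j\in X}f_i(j)$, so that $M=\max_ic_i$, and let $\mu=\min_{X\in\mathcal C}M(X)$. Both parts of the next lemma are standard [16, 17].

**Lemma 4.** *(a) One modular minimization gives a $\gamma l$-approximate minimizer of $M$ over $\mathcal C$.*

*(b) Let $0<\epsilon\le1$. For knapsack, spanning tree, perfect matching and $s$-$t$ path constraints, a $(1+\epsilon)$-approximate minimizer can be found in time $(lN/\epsilon)^{O(l)}$ times a polynomial in the input size. For matchings the algorithm is randomized.*

**Proof:** (a) Minimize $\sum_ic_i$, which lies between $M$ and $lM$.

(b) Part (a) gives a solution of value $U\in[\mu,2l\mu]$, and we may assume $U>0$. Delete the elements with $M(j)>U$. Put $\delta=\epsilon U/(2lN)$ and $a_i(j)=\lfloor c_i(j)/\delta\rfloor$. A feasible $X$ that minimizes $\max_ia_i(X)$ satisfies $M(X)\le\mu+\delta N\le(1+\epsilon)\mu$.

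To find such a set, note that each vector $(a_i(X))_i$ lies in $\{0,\dots,R\}^l$, where $R=\lfloor2lN^2/\epsilon\rfloor$.

- For knapsack, scan the items and store, for each vector, a subset of largest total size.
- For paths, search the pairs (vertex, vector) reachable by walks from $s$. Then remove the cycles from the best walk to $t$.
- For trees and matchings, give edge $j$ the weight $\sum_ia_i(j)(R+1)^{i-1}$. The total weight then encodes the vector, and we try every total.

The last case uses the exact-weight algorithms on which [1] also relies. Given integer edge weights in $[0,W]$, a spanning tree [18] or perfect matching [19] of prescribed weight can be found, if one exists, in time polynomial in $N$ and $W$. The matching algorithm is randomized. $\square$

### 3.2 Ellipsoidal Approximation Based Algorithm

The algorithm computes $w$ by Lemma 3 and finds a $\gamma$-approximate minimizer $X_1$ of $w$ over $\mathcal C$. To exploit curvature, it also finds an $\alpha$-approximate minimizer $X_2$ of $M$. It returns whichever of the two has the smaller value of $F$, which we call $\hat X$.

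**Theorem 5.** *For every $l$, the set $X_1$ is found in polynomial time and satisfies*
$$F(X_1)\le\sqrt{2\gamma N}\,F(X^*).$$
*Moreover,*
$$F(\hat X)\le\big(\sqrt{2\gamma}+\alpha\big)\,K(\sqrt N,\kappa)\,F(X^*).$$

**Proof:** By Lemma 3,
$$F(X_1)^2\le2N\,w(X_1)\le2\gamma N\,w(X^*)\le2\gamma N\,F(X^*)^2.$$
By Lemma 2,
$$(1-\kappa)F(X_2)\le(1-\kappa)M(X_2)\le\alpha(1-\kappa)M(X^*)\le\alpha F(X^*).$$
Combining these with (1) gives
$$\frac{F(\hat X)}{K(\sqrt N,\kappa)}\le\frac{\kappa}{\sqrt N}F(X_1)+(1-\kappa)F(X_2)\le\big(\sqrt{2\gamma}+\alpha\big)F(X^*).\qquad\square$$

The first inequality gives the first four rows of Table 1, with no restriction on $l$.

For constant $l$, Lemma 4(a) gives $\alpha=\gamma l$ and hence the factor $O(K(\sqrt N,\kappa))$. This holds deterministically and for all the listed constraints, and it completes the proof of the EA guarantees of [1].

If time exponential in $l$ is allowed, as it is in [1], then Lemma 4(b) gives $\alpha=2$. Since $\gamma\le2$, this yields the absolute constant $4$ in the last row.

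One can also follow [1] in using a separate ellipsoid for each function. Apply Lemma 3 to each $f_i$ alone to get weights $w^i$. Then $\max_iw^i\le F^2\le2N\max_iw^i$, so any $\alpha$-approximate min-max solver gives the factor $\sqrt{2\alpha N}$. The corresponding factor in [1] is $O(\sqrt{\alpha N}\log N)$.

### 3.3 Majorization-Minimization Algorithm

This section is not needed for Theorem 5. The algorithm MMin of [1] begins by approximately minimizing $M$, and we keep its best iterate. The arguments below use a greedy rule in the spirit of [20], and randomized rounding [21] of the linear programs in [6, 7].

**Theorem 6.** *MMin achieves the factor $\alpha K(|X^*|,\kappa)$ for nonempty $X^*$. Besides the values in Lemma 4, one can take:*

- *$\alpha=O(\log n+\log l)$ for spanning trees;*
- *$\alpha=O(\sqrt n+\log l)$ for $s$-$t$ paths;*
- *$\alpha=O(\log l/\log\log l)$ for cardinality and partition matroid constraints.*

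*These three solvers run in polynomial time. The last two succeed with probability at least $1/2$.*

The values $O(\log n)$ and $O(\sqrt n)$ stated in [1] follow when $l$ is polynomial in $n$, which [6] also assumes for its tree bound.

**Proof:** By Lemma 2, the first iterate $X$ satisfies
$$F(X)\le M(X)\le\alpha M(X^*)\le\alpha K(|X^*|,\kappa)F(X^*).$$
It remains to give the solvers. Lemma 4(a) settles the case $\mu=0$. Otherwise it lets us try $O(\log 2l)$ scalings, one of which has $1/2\le\mu\le1$. Work with that scaling, delete the elements with $M(j)>1$, and let $Y$ be a feasible set with $M(Y)=\mu$.

*Trees.* Grow a forest $X$, always adding an edge between two components that minimizes the new value of $\Phi=\sum_i2^{c_i(X)}$. When there are $k+1$ components, at least $k$ edges of $Y$ are available. Average over these edges, using $2^u\le1+u$ on $[0,1]$ and $c_i(Y)\le1$. This shows that $\Phi$ grows by a factor of at most $1+1/k$. At the end, $\Phi\le l\prod_{k=1}^{n-1}(1+1/k)=l\cdot n$, so $M(X)\le\log_2l+\log_2n$.

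The other two cases share an estimate. Let $z\ge0$ satisfy $\langle c_i,z\rangle\le1$ for all $i$. Form $X$ by drawing one element independently from each of several disjoint groups, where $j$ is drawn with probability at most $\lambda z_j$. For $b>1$ we have $b^u\le1+(b-1)u$ on $[0,1]$. Multiplying over the groups gives
$$\mathbb E\sum_ib^{c_i(X)}\le l\,e^{(b-1)\lambda}. \tag{2}$$

*Paths.* Find a unit $s$-$t$ flow $z$ with $\langle c_i,z\rangle\le1$ for all $i$, which exists because of $Y$, and cancel its cycles. Each vertex $v$ with outflow $z(v)>0$ draws an outgoing arc $j$ with probability $z_j/z(v)$. Following the drawn arcs from $s$ gives an $s$-$t$ path. By induction in topological order, this path visits $v\ne t$ with probability $z(v)$.

In expectation, at most $\sqrt n$ of its arcs leave vertices with $z(v)<1/\sqrt n$. The arcs drawn at the other vertices satisfy (2) with $b=2$ and $\lambda=\sqrt n$. By two applications of Markov's inequality, with probability at least $1/2$ the path has $M\le4\sqrt n+\log_2(4le^{\sqrt n})$.

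*Cardinality and partition matroids.* We must choose $k_r$ elements from each part $V_r$. Find $z\in[0,1]^V$ with $z(V_r)=k_r$ for all $r$ and $\langle c_i,z\rangle\le1$ for all $i$.

In each part, make every element with $z_j\ge1/2$ a group by itself. Pack the other elements in turn, closing a group when its mass reaches $1/2$. All these groups have mass in $[1/2,1]$, and less than $1/2$ is left over. So there are at least $k_r$ groups.

Keep $k_r$ of them and draw from each in proportion to $z$. For $l\ge16$, apply (2) with $\lambda=2$ and $b=\ln l$. By Markov's inequality, $M(X)\le\ln(2l^3)/\ln\ln l$ with probability at least $1/2$. For smaller $l$, use Lemma 4(a). $\square$

### 3.4 Analysis of the Bounds

The factor $2N$ in Lemma 3 is optimal up to the constant $2$. For $F(X)=|X|$, the left inequality forces $w_j\le1$, so $F(V)^2\ge N\,w(V)$.

Under a cardinality lower bound, no algorithm making polynomially many oracle calls achieves a factor $o(\sqrt{N/\log N})$, even for $l=1$ [22]. For this constraint, Theorem 5 is therefore within $O(\sqrt{\log N})$ of the best possible.

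## 4 Conclusions

The EA guarantees for Robust-SubMin follow from the greedy algorithm, an averaging loop and Cauchy–Schwarz. Approximating the maximum directly removes the dependence on $l$ and the case analysis over constraints from the worst-case bound. The linear stopping test removes the factor $\log N$. We leave open whether the remaining gap of $O(\sqrt{\log N})$ can be closed for arbitrary $l$.

## References

[1] R. Iyer. Robust submodular minimization with applications to cooperative modeling. ECAI, 2020. arXiv:2001.09360.

[2] R. Iyer. A unified framework of constrained robust submodular optimization with applications. arXiv:1906.06393.

[3] M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA, 2009.

[4] R. Iyer, S. Jegelka, J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. NIPS, 2013.

[5] S. Mittal, A. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research* 61, 2013.

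[6] A. Kasperski, P. Zieliński. Approximating some network problems with scenarios. arXiv:1806.08936.

[7] B. Doerr. Improved approximation algorithms for the min-max selecting items problem. *Information Processing Letters* 113, 2013.

[8] M.-F. Balcan, F. Constantin, S. Iwata, L. Wang. Learning valuation functions. COLT, 2012. arXiv:1108.5669.

[9] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. SODA, 2012.

[10] K. Cohavi, S. Dobzinski. Faster and simpler sketches of valuation functions. arXiv:1407.7269.

[11] G. Ya. Lozanovskii. On some Banach lattices. *Siberian Mathematical Journal* 10, 1969.

[12] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications* 8, 1997.

[13] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5, 1980.

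[14] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 1956.

[15] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[16] H. Aissi, C. Bazgan, D. Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: a survey. *European Journal of Operational Research* 197, 2009.

[17] C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.

[18] F. Barahona, W. Pulleyblank. Exact arborescences, matchings and cycles. *Discrete Applied Mathematics* 16, 1987.

[19] P. Camerini, G. Galbiati, F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. *Journal of Algorithms* 13, 1992.

[20] V. Bilò, I. Caragiannis, A. Fanelli, M. Flammini, G. Monaco. Simple greedy algorithms for fundamental multidimensional graph problems. ICALP, 2017.

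[21] P. Raghavan, C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 1987.

[22] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40, 2011.
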